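\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\tr{\operatorname{tr}}
\def\op{\mathrm{op}}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bE{\mathbf{E}}
\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bJ{\mathbf{J}}\def\bM{\mathbf{M}}
\def\bN{\mathbf{N}}\def\bO{\mathbf{O}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}\def\bT{\mathbf{T}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\bXi{\boldsymbol{\Xi}}\def\bPi{\boldsymbol{\Pi}}

\begin{document}

\title{Which Matrix Masks Reduce the Noise in High-Dimensional Differential Privacy, and by How Much}
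\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix masking releases a bounded $n\times p$ data set $\bX$ as $\bA(\bX+\bC)$, where each individual adds one row of noise and $\bA$ is a secret orthogonal matrix. Ding, Wu, Miao and Chen showed that, for large $n$, a uniformly random mask lowers the Gaussian noise variance needed for $(\e,\delta)$-differential privacy to $O(\sqrt p/\e)$. We treat every compact group of masks and every noise distribution, for $\e\le1$ and $\delta\le c\e^2$.

Let $\rho np$ be the number of independent statistics that the group preserves. For $p\ge C\ln n$, we prove that the noise variance must be $\Omega(\min\{\rho/\e,\sqrt\rho\})$. In this range, with $\e$ and $\delta$ fixed and a public change of basis allowed, the variance can tend to zero if and only if $\rho\to0$. This happens only for groups that contain large orthogonal, unitary or symplectic rotation groups.

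When $\ln(1/\delta)\le p$ and $n\ge Cp\sqrt{\ln(1/\delta)}/\e$, the least variance over all masks is $\Theta\big(p\sqrt{\ln(1/\delta)}/(n\e)\big)$. The uniform mask with sparse noise attains it. Even a trusted curator cannot improve its worst-case distortion, measured up to rotation, by more than a constant factor.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS,DR} limits what a data release can reveal about one individual. Without a trusted curator, individuals must perturb their own records \cite{KLNRS}, and the noise that each of them needs does not shrink as the sample grows. A secret random transformation of the noisy records can change this. The best studied example is a random permutation, which gives privacy amplification by shuffling \cite{EFMRTT,CSUZZ,BBGN,FMT}. Imperfect shufflers have also been analyzed \cite{GKMNZ}. With one message per individual, however, shuffling loses much of its benefit as the number of attributes grows \cite{AFNNTZ}.

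Statistical disclosure control offers another transformation: multiplication by a random orthogonal matrix \cite{TFT}. It preserves the sufficient statistics of linear models, and it can be applied during data collection \cite{DMW}. Ding, Wu, Miao and Chen \cite{DWMC} proved that it also amplifies privacy. For $n$ records with $p$ bounded attributes and $n$ large, Gaussian noise of variance $O(\sqrt p/\e)$ suffices under a uniformly random mask. They asked whether this bound can be improved and whether its growth with $p$ is intrinsic. They also proposed block-diagonal masks as a cheaper alternative.

In this paper, we ask which masks can reduce the noise at all, and how small the noise can be made. Our main theorem covers every compact group of orthogonal matrices when $p\ge C\ln n$. It says that each independent statistic preserved by the group costs a fixed amount of noise, whatever the noise distribution. Together with a converse, which allows a public change of basis, it determines the groups under which the noise can vanish in this range. We also find the optimal order of the noise over all masks when $\ln(1/\delta)\le p$ and $n$ is large. It decays as $1/n$, and it matches the worst-case distortion of the best trusted curator. All results assume $\e\le1$ and $\delta\le c\e^2$.

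Several ingredients come from earlier work. Our optimal scheme is a distributed form of Sheffet's Wishart mechanism \cite{Sheffet}. The idea that only a few randomly chosen individuals need to add noise appears in \cite{Shi,BBGN}. Our lower bound for a curator adapts reconstruction attacks \cite{DN,KRSU}, and it obtains the dependence on $\delta$ from group privacy, as in \cite{SU}. The attack on general groups uses known data to undo a rotation, as in \cite{LGK}, a well-conditioned set of records, as in \cite{NTZ}, and the information bounds implied by DP \cite{MMPRTV}. To our knowledge, noise lower bounds for general mask groups and the resulting classification are new.

\section{Mathematical Setup for Masking Schemes Satisfying Differential Privacy}

A raw data set is a matrix $\bX\in[-1,1]^{n\times p}$, with $n\ge2$ and one row $\bX_i$ per individual. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. The group of $n\times n$ orthogonal matrices is $\mathcal O_n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use the notion of neighbors from \cite{DWMC}.

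\begin{definition}
Two data sets are neighbors if they differ in one row and $\|\bX-\bX'\|\le1$. Two distributions $P,P'$ are $(\e,\delta)$-close if $P(\mathcal S)\le e^\e P'(\mathcal S)+\delta$ and $P'(\mathcal S)\le e^\e P(\mathcal S)+\delta$ for all events $\mathcal S$. A mechanism is $(\e,\delta)$-DP if its output distributions on any two neighbors are $(\e,\delta)$-close.
\end{definition}

Throughout, $L=\ln(1/\delta)$. The theorems and corollaries assume
\begin{equation}\label{eq:standing}
0<\e\le1,\qquad 0<\delta\le c_*\e^2,
\end{equation}
where $c_*\le10^{-4}$ is a sufficiently small absolute constant. In particular $\delta/\e\le e^{-L/2}\le0.01$.

\begin{definition}
A \emph{masking scheme} releases
\[
\bY=\bA(\bX+\bC),
\]
where $\bA$ is a random orthogonal matrix and $\bC$ has independent rows of mean zero. The matrices $\bA$ and $\bC$ are independent, and their distributions do not depend on $\bX$. The \emph{noise level} of the scheme is $\sigma^2=\max_iE\|\bC_i\|^2/p$.
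\end{definition}

For identically distributed entries, $\sigma^2$ is the noise variance. We distinguish three settings.

\medskip\noindent
Setting (A): there is no mask, $\bA=\bI$. Gaussian noise with $\sigma^2=CL/\e^2$ achieves $(\e,\delta)$-DP \cite{DR}.

\medskip\noindent
Setting (B): $\bA$ is uniform on $\mathcal O_n$. Then $\bY$ is a randomized function of the Gram matrix $(\bX+\bC)^T(\bX+\bC)$.

\medskip\noindent
Setting (G): $\bA$ has any distribution on a closed subgroup $G$ of $\mathcal O_n$. This includes shuffling and block-diagonal masks.

\begin{definition}
The \emph{preserved dimension} and the \emph{preserved fraction} of $G$ are
\[
D(G)=np-\max_{\bX\in\R^{n\times p}}\dim\{\bA\bX:\bA\in G\},\qquad \rho(G)=\frac{D(G)}{np}.
\]
\end{definition}

Thus $D(G)$ counts the functionally independent statistics that no mask in $G$ changes. A finite group has $\rho=1$. For $n\ge p$, the group $\mathcal O_n$ preserves only $\bX^T\bX$, so $\rho=(p+1)/(2n)$.

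We will use the following standard facts, which are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $0<\e\le1$.
\begin{enumerate}
\item[(a)] If $P[\ln(dP/dP')>\e]\le\delta$, then $P(\mathcal S)\le e^\e P'(\mathcal S)+\delta$ for all $\mathcal S$.
\item[(b)] If $P_{j-1}$ and $P_j$ are $(\e_j,\delta_j)$-close for $j=1,\dots,K$, then $P_0(\mathcal S)\le e^{\sum\e_j}[P_K(\mathcal S)+\sum\delta_j]$. If every pair is $(\e,\delta)$-close, then $P_0(\mathcal S)\le e^{K\e}[P_K(\mathcal S)+\delta/\e]$.
\item[(c)] Let $\xi$ be uniform on at most $2^b$ values. If the conditional distributions of $\bY$ given $\xi$ are pairwise $(\e,\delta)$-close, then the mutual information satisfies $I(\xi;\bY)\le8\e^2+2^{b+2}\delta$.
\end{enumerate}
\end{lemma}

\section{Main Analysis Results}

Both of our constructions rest on the next lemma. It says that noise in a limited number of rows protects every row of a Gram matrix.

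\begin{lemma}\label{lem:gram}
There is an absolute constant $C_1$ with the following property. Let $0<\e\le1$ and $0<\delta\le1/2$, and let $\bX,\bX'\in[-1,1]^{d\times q}$ be neighbors. Let $\bC$ have independent $N(0,s^2)$ entries in a fixed set of at least $k$ rows, and zeros elsewhere. If
\[
k\ge C_1(q+L)\qquad\text{and}\qquad s^2\ge\frac{C_1}{\e}\sqrt{\frac{qL}{k}},
\]
then the Gram matrices of $\bX+\bC$ and $\bX'+\bC$ have $(\e,\delta)$-close distributions.
\end{lemma}

The theorems below are proved in Section~\ref{sec:proofs}. Lemmas~\ref{lem:gram} and~\ref{lem:structure} are proved in the Appendix.

\subsection{The least noise magnitude, attained under setting (B)}

Put
\[
\tau=\frac{\sqrt{pL(p+L)}}{\e},\qquad \Delta(\bY,\bX)=\min_{\bO\in\mathcal O_n}\|\bY-\bO\bX\|.
\]
The Procrustes distance $\Delta$ measures distortion up to rotation. Every masking scheme satisfies $E\Delta(\bY,\bX)^2\le np\sigma^2$.

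\begin{theorem}\label{thm:haar}
Assume \eqref{eq:standing} and $n\ge p$.
\begin{enumerate}
\item[(a)] Let $k=\lceil C_2(p+L)\rceil$ and $s^2=C_2\sqrt{pL/k}/\e$, where $C_2$ is a large absolute constant, and suppose $n\ge2k$. Let each individual independently add $N(0,s^2\bI_p)$ noise with probability $2k/n$, and no noise otherwise. Under setting (B) this scheme is $(\e,\delta)$-DP, and
\[
\sigma^2\le C\tau/n.
\]
The matrix $\bY^T\bY-n\sigma^2\bI$ is unbiased for $\bX^T\bX$, and each of its entries has variance at most $CpL/\e^2$.
\item[(b)] Every $(\e,\delta)$-DP mechanism with output $\bY\in\R^{n\times p}$, even one run by a trusted curator, satisfies
\[
\sup_{\bX}\frac{E\Delta(\bY,\bX)^2}{np}\ge c\min\Big\{1,\frac{p\sqrt{\min(L,p)}}{n\e}\Big\}.
\]
\item[(c)] If $L\le p$ or $\e\le p^{-1/2}$, every $(\e,\delta)$-DP masking scheme has $\sigma^2\ge c\min\{1,\tau/n\}$.
\end{enumerate}
\end{theorem}

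Since $p+L\le2\tau$, parts (a) and (c) give the following.

\begin{cor}\label{cor:haar}
Assume \eqref{eq:standing} and $n\ge C\tau$. The least noise level of an $(\e,\delta)$-DP masking scheme is of order
\[
\frac{p\sqrt L}{n\e}\quad\text{if }L\le p,\qquad\qquad
\frac{\sqrt p\,L}{n\e}\quad\text{if }L\ge p\text{ and }\e\le p^{-1/2}.
\]
\end{cor}

\subsection{Noise magnitude to achieve $(\e,\delta)$-DP under setting (G)}

The next theorem is our main result.

\begin{theorem}\label{thm:group}
Assume \eqref{eq:standing} and $p\ge C_3\ln n$, where $C_3$ is a large absolute constant. Let $G$ be any closed subgroup of $\mathcal O_n$, and let $\rho=\rho(G)$.
\begin{enumerate}
\item[(a)] Every $(\e,\delta)$-DP masking scheme with $\bA\in G$ satisfies
\begin{equation}\label{eq:main}
\sigma^2\ge c\min\Big\{\frac{\rho}{\e},\sqrt\rho\Big\}.
\end{equation}
In particular, $np\,\sigma^2\ge cD(G)$.
\item[(b)] Suppose also that $L\le p$. There is a fixed $\bU\in\mathcal O_n$ such that the uniform mask on $\bU^TG\bU$, with i.i.d.\ Gaussian noise of variance
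\[
\sigma^2=C\rho^{1/8}L/\e^2,
\]
achieves $(\e,\delta)$-DP.
\end{enumerate}
\end{theorem}

The proof uses a structure lemma, which also identifies the groups with small $\rho$. It says that any group is a product of large classical groups, up to a remainder that can be described in few bits.

\begin{lemma}\label{lem:structure}
For each $\gamma\in(0,1/4]$ there is a constant $C_\gamma$ such that the following holds when $p\ge C_\gamma\ln n$. For every closed subgroup $G$ of $\mathcal O_n$ there are an orthogonal decomposition
\[
\R^n=\bigoplus_{a\ge0}\R^{d_a}\otimes\R^{m_a},\qquad d_0=1,\quad m_0\ge0,
\]
and a subgroup $G_*=\prod_{a\ge1}K_a$ of $G$ with the properties below, where
\[
f=\sum_{a\ge0}m_a\min(d_a,m_ap).
\]
\begin{enumerate}
\item[(i)] $K_a$ is $SO(d_a)$, $SU(d_a/2)$ or $Sp(d_a/4)$, and is a simple factor of $G$. It acts on $\R^{d_a}$ in the $a$-th summand by its defining representation, and it fixes the other summands.
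\item[(ii)] There is a set $\mathcal T\subset G$ with $\ln|\mathcal T|\le\gamma fp$ such that every $\bA\in G$ satisfies $\|\bA-\bT\bB\|_\op\le\gamma/n^2$ for some $\bT\in\mathcal T$ and $\bB\in G_*$.
\item[(iii)] $fp/4\le D(G)\le16fp$.
\end{enumerate}
\end{lemma}

Here a simple factor is the connected subgroup belonging to a simple ideal of the Lie algebra of $G$. By (iii), $\rho\to0$ exactly when all but $o(n)$ of the dimensions lie in summands with $d_a/(m_ap)\to\infty$.

\begin{cor}\label{cor:group}
Assume \eqref{eq:standing} and $p\ge C_3\ln n$.
\begin{enumerate}
\item[(a)] Fix $\e$ and $\delta$, and let $G_n\subset\mathcal O_n$ be closed subgroups. Some conjugates of the $G_n$ admit $(\e,\delta)$-DP masking schemes with $\sigma^2\to0$ if and only if $\rho(G_n)\to0$.
\item[(b)] Every finite group of masks requires $\sigma^2\ge c$.
\item[(c)] Let $k$ be an integer with $Cp/\e^2\le k\le n$. Every group whose simple factors have rank at most $k$ requires $\sigma^2\ge cp/(k\e)$. If $L\le p$, block-diagonal masks in this class achieve $\sigma^2\le Cp\sqrt L/(k\e)$.
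\end{enumerate}
\end{cor}

The proof of Corollary~\ref{cor:group} is in Appendix~\ref{app:cor}.

\section{Discussion of the Implications of the Results}

Table~\ref{tab} compares the bounds in a range where all of them apply.

\begin{table}[h]
\centering
\caption{Noise levels under \eqref{eq:standing}, for $p\ge\max(C_3\ln n,L)$, $n\ge C\tau$ and $Cp/\e^2\le k\le n$. The last row gives the worst-case value of $E\Delta^2/(np)$.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Mask & Noise & $\sigma^2$\\
\hline
None & Gaussian & $O(L/\e^2)$\\
Uniform, bound of \cite{DWMC} & Gaussian & $O(\sqrt p/\e)$\\
Any finite group & any & $\Omega(1)$\\
Simple factors of rank $\le k$ & any & $\Omega(p/(k\e))$\\
Blocks of size about $k$ & sparse & $O(p\sqrt L/(k\e))$\\
Uniform & optimal & $\Theta(p\sqrt L/(n\e))$\\
Trusted curator & -- & $\Theta(p\sqrt L/(n\e))$\\
\hline
\end{tabular}
\end{table}

In this range the bound of \cite{DWMC} improves by a factor of order $n/\sqrt{pL}$, and growth with $p$ is unavoidable. The variance of the estimated Gram matrix in Theorem~\ref{thm:haar}(a) has the same order as under the central Gaussian mechanism \cite{DTTZ}, calibrated to the sensitivity $\Theta(\sqrt p)$.

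The rate $1/n$ cannot be reached with i.i.d.\ Gaussian noise. Consider the zero data set and a neighbor with a single entry equal to one. The squared norm of the affected column of $\bY/\sigma$ is $\chi^2_n$ with noncentrality $0$ or $1/\sigma^2$. Chebyshev's inequality then forces $\sigma^2\ge c/\sqrt n$. Sparse noise avoids this barrier by leaving most rows unperturbed, so its guarantee depends on the mask staying secret.

A condition such as $p\ge C_3\ln n$ is needed in Theorem~\ref{thm:group}. If $p=o(\ln n)$, amplification by shuffling \cite{FMT} allows Gaussian noise with $\sigma^2\to0$, although permutations have $\rho=1$. Once $n$ is less than exponential in $p$, large continuous rotations are the only way for a mask group to make the noise vanish.

Some gaps remain. Block-diagonal masks show that \eqref{eq:main} is sharp up to $\sqrt L$ in the range of Corollary~\ref{cor:group}(c). For an individual group, however, our upper and lower bounds have different powers of $\rho$, and the upper bound uses a change of basis. Theorem~\ref{thm:haar} does not determine the optimum when both $L\gg p$ and $\e\gg p^{-1/2}$. We have not optimized the constants.

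\section{Proofs of Main Theorems}\label{sec:proofs}

We use three standard results.
\begin{enumerate}
\item[(F1)] If $y^T\bM z$ is sub-Gaussian with variance proxy $1$ for all unit vectors $y\in\R^d$ and $z\in\R^q$, then $E\|\bM\|_\op^4\le C(d+q)^2$. The singular values of a standard Gaussian $d\times q$ matrix, $d\ge q$, lie within $\sqrt q+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite{Vershynin}.
\item[(F2)] Sudakov's inequality: if $E\sup_{v\in\mathcal Q}\langle g,v\rangle\le w$ for a standard Gaussian vector $g$, then $\mathcal Q$ has a $\beta$-net of size at most $\exp(Cw^2/\beta^2)$ \cite{Vershynin}.
\item[(F3)] If $\xi$ is a vector of independent uniform signs and $\bPi$ is an orthogonal projection of rank $r$, then $P[\|\bPi\xi-v\|^2<r/4]\le2e^{-cr}$ for every fixed $v$ \cite{RV}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:haar}}

\begin{proof}[Proof of part (a)]
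By Chernoff's bound, fewer than $k$ rows are noisy with probability at most $e^{-k/4}\le\delta/2$. Given any set of at least $k$ noisy rows, Lemma~\ref{lem:gram} applies with parameters $(\e,\delta/2)$. Hence the Gram matrix, and therefore $\bY$, is $(\e,\delta)$-DP. The noise level is $\sigma^2=2ks^2/n\le C\tau/n$.

The $(j,l)$ entry of $\bY^T\bY-\bX^T\bX$ is
\[
\sum_i(x_{ij}c_{il}+c_{ij}x_{il}+c_{ij}c_{il}).
\]
Its mean is $n\sigma^2$ if $j=l$ and zero otherwise. The summands are independent, so its variance is at most $C(n\sigma^2+ks^4)\le CpL/\e^2$.
\end{proof}

\begin{proof}[Proof of part (b)]
Suppose first that $p\ge2$. Let $m$ be the largest power of two with $2m\le p$, and let $\bH$ be an $m\times m$ Hadamard matrix. Let $\bXi$ be an $m\times m$ matrix of independent uniform signs. For an integer $1\le k\le n/m$, form $\bX(\bXi)$ by repeating each row of $[\bH,\bXi]$ exactly $k$ times and padding with zeros. Then $\bX(\bXi)=\sqrt k\,\bE[\bH,\bXi,\mathbf 0]$, where $\bE$ has orthonormal columns.

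Let $\hat\bXi$ be a sign matrix minimizing $\Delta(\bY,\bX(\hat\bXi))$, and write $\Delta=\Delta(\bY,\bX(\bXi))$. By the triangle inequality, $\|\bX(\hat\bXi)-\bO\bX(\bXi)\|\le2\Delta$ for some orthogonal $\bO$. With $\bM=\bE^T\bO\bE$, this gives
\[
\sqrt m\,\|\bI-\bM\|=\|\bH-\bM\bH\|\le\frac{2\Delta}{\sqrt k},\qquad
\|\hat\bXi-\bM\bXi\|\le\frac{2\Delta}{\sqrt k}.
\]
Therefore $\|\hat\bXi-\bXi\|\le(2\Delta/\sqrt k)(1+\|\bXi\|_\op/\sqrt m)$. The number $N$ of wrong signs in $\hat\bXi$ is $\|\hat\bXi-\bXi\|^2/4\le m\|\hat\bXi-\bXi\|/2$. By (F1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:errors}
EN\le Cm\sqrt{E\Delta^2/k}.
\end{equation}

We now choose $k$ so that DP forces $EN\ge m^2/10$. Let $b$ be the largest power of two with $b\le\min(L,m)$.

If $b<2^{12}$, take $k=\min(\lfloor n/m\rfloor,\lfloor1/\e\rfloor)$. Flipping one sign takes $2k$ steps between neighbors. By Lemma~\ref{lem:basic}(b), the probability $\pi$ that this sign is estimated wrongly satisfies $1-\pi\le e^2(\pi+0.01)$. Hence $\pi\ge0.1$.

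If $b\ge2^{12}$, take $k=\min(\lfloor n/m\rfloor,\lfloor\sqrt b/(48\e)\rfloor)\ge1$. Split each row of $\bXi$ into segments of length $b$. Setting one segment to zero takes $K\le2k\sqrt b$ steps, and $K\e\le b/24$. After this change the output is independent of the segment, so it makes fewer than $b/4$ errors there with probability at most $e^{-b/8}$. On the true data, Lemma~\ref{lem:basic}(b) bounds this probability by
\[
e^{b/24}\big(e^{-b/8}+e^{-L/2}\big)\le\tfrac12.
\]
Hence $EN\ge m^2/8$.

In both cases \eqref{eq:errors} gives
\[
E\Delta^2\ge ckm^2\ge c\min\big\{np,\ p^2\sqrt{\min(L,p)}/\e\big\}.
\]

If $p=1$, compare the zero data set with one that has $k=\min(n,\lfloor1/\e\rfloor)$ entries equal to one. Their Procrustes distance is $\sqrt k$. As in the first case, any test between them errs with average probability at least $0.1$. So $E\Delta^2\ge k/40$ for one of them.
\end{proof}

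\begin{proof}[Proof of part (c)]
If $L\le8p$, the claim follows from part (b). Assume $L>8p$ and $\e\le p^{-1/2}$, and put $k=\min(n,\lfloor L/(8\e\sqrt p)\rfloor)\ge1$. Averaging over sign vectors shows that some $v\in\{-1,1\}^p$ satisfies
\[
E\|\bC v\|^2\le3np\sigma^2,\qquad \sum_{i\le k}E(\bC_iv)^2\le3kp\sigma^2.
\]
On the zero data set, the event $\mathcal S=\{\|\bY v\|^2\le6np\sigma^2\}$ has probability at least $1/2$.

Let $\bX$ have its first $k$ rows equal to $v^T$ and its other rows zero. Suppose $6np\sigma^2<kp^2/8$. Since $\|\bY v\|^2\ge\sum_{i\le k}(p+\bC_iv)^2$, the event $\mathcal S$ requires $|\bC_iv|>p/2$ for at least $k/2$ of these rows. These events are independent, and their probabilities sum to at most $12k\sigma^2$. Chernoff's bound gives $P_\bX(\mathcal S)\le(24e\sigma^2)^{k/2}$.

The two data sets are $K\le2k\sqrt p$ steps apart, and $K\e\le\min(2k,L/4)$. By Lemma~\ref{lem:basic}(b),
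\[
\tfrac12\le e^{2k}(24e\sigma^2)^{k/2}+e^{-L/4},
\]
which forces $\sigma^2\ge c$. In all cases, therefore, $\sigma^2\ge c\min(1,kp/n)\ge c\min(1,\tau/n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:group}(a)}

\begin{proof}
We fill half of the columns with a known reference matrix and hide random signs in the other half. Inner products between the two halves are unchanged by $G_*$, and they reveal a projection of the signs. Two things obstruct the decoding: the part of the mask outside $G_*$, and a term quadratic in the noise. We show that both can be guessed from a short list. So $\bY$ carries more information about the signs than DP permits.

We will choose absolute constants $b$ (a large integer), $\gamma$ (small) and $c_0$ (small), in this order. The constants $c,C,c_1,c_2$ below do not depend on them. The constants $c_*$ and $C_3$ are chosen last. Apply Lemma~\ref{lem:structure}, omitting the summand $a=0$ if $m_0=0$, and put
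\[
\phi=f/n\le1,\qquad \theta=\min(1,\phi/\e^2)\ge\phi.
\]
By Lemma~\ref{lem:structure}(iii), it suffices to derive a contradiction from
\begin{equation}\label{eq:assume}
\sigma^2\le c_0\sqrt{\theta\phi}.
\end{equation}
Note that \eqref{eq:assume} implies $\sigma^2\le c_0\theta\le1$. The only property of the noise distribution that we need is
\begin{equation}\label{eq:cov}
E[\bC\bC^T]\preceq p\sigma^2\bI_n.
\end{equation}

Let $h=\lfloor p/2\rfloor\ge p/3$ and $q_a=m_ah$. For an $n\times h$ matrix $\bM$, arrange the components of its columns in $\R^{d_a}\otimes\R^{m_a}$ as a $d_a\times q_a$ matrix $\bM_a$. Then $\|\bM\|^2=\sum_a\|\bM_a\|^2$, and each element of $G_*$ multiplies every $\bM_a$ on the left by an orthogonal matrix. Put $\lambda_a=q_a/\max(d_a,q_a)$, so that
\begin{equation}\label{eq:trace}
\sum_a\lambda_ad_aq_a=h\sum_am_a\min(d_a,q_a)\le fp.
\end{equation}

\medskip\noindent\emph{Step 1: the reference columns.}
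Let $\bR$ be an $n\times h$ matrix of independent uniform signs. Let $t_a$ be the number of singular values of $\bR_a$ whose square is at least $\max(d_a,q_a)/2$. Then
\[
\|\bR_a\|^2\le\tfrac12d_aq_a+t_a\|\bR_a\|_\op^2.
\]
We have $E\|\bR_a\|^2=d_aq_a$. Also $E\|\bR_a\|_\op^4\le C\max(d_a,q_a)^2$ by (F1), because each $y^T\bR_az$ is a combination of the signs with a unit coefficient vector. The Cauchy--Schwarz inequality gives $Et_a^2\ge c\min(d_a,q_a)^2$. Since $t_a\le\min(d_a,q_a)$, it follows that $Et_a\ge c\min(d_a,q_a)$. We can therefore fix $\bR$ so that
\[
c_1f\le f':=\sum_am_at_a\le f.
\]

Let $F_a\subset\R^{d_a}$ be spanned by the top $t_a$ left singular vectors of $\bR_a$. Let $\bP$ be the orthogonal projection of $\R^n$ onto $F=\bigoplus_aF_a\otimes\R^{m_a}$, which has dimension $f'$. Inverting the top $t_a$ singular values gives a $d_a\times q_a$ matrix $\bJ_a$ with range $F_a$ such that
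\begin{equation}\label{eq:Ja}
\bJ_a\bR_a^T\text{ is the orthogonal projection onto }F_a,\qquad \|\bJ_a\|_\op^2\le2\lambda_a/q_a.
\end{equation}

\medskip\noindent\emph{Step 2: the rows that carry the secret.}
Let $u_i$ be the $i$-th column of $\bP$, and let $\pi_i=\max(\theta,\|u_i\|^2)\le1$. Include each $i$ in a set $S$ independently with probability $\pi_i$. Then $E|S|\le\theta n+f'\le2\theta n$. The matrix $\bM=\sum_{i\in S}u_iu_i^T/\pi_i$ satisfies
\[
E\tr\bM=f',\qquad E\tr\bM^2\le f'+\sum_i\|u_i\|^4/\pi_i\le2f'.
\]
Let $r\le f'$ be the number of its eigenvalues that are at least $1/2$. From $\tr\bM\le f'/2+(r\tr\bM^2)^{1/2}$ we get $Er\ge f'/8$, and so $P[r\ge f'/16]\ge1/16$. Markov's inequality gives $P[|S|>64\theta n]\le1/32$. Hence we can fix $S$ with
\[
|S|\le64\theta n,\qquad r\ge c_1f/16.
\]
Since $\sum_{i\in S}u_iu_i^T\succeq\theta\bM$, the restriction of $\bP$ to $\R^S$ has at least $r$ singular values of size at least $\sqrt{\theta/2}$. Thus there are an orthogonal projection $\bPi$ of rank $r$ in $\R^S$ and a matrix $\bJ$ such that
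\begin{equation}\label{eq:J}
\bJ\bP x=\bPi x\quad\text{for }x\in\R^S,\qquad \|\bJ\|_\op^2\le2/\theta.
\end{equation}

Let $\alpha=1/(2\sqrt b)$. Let $\bXi$ be the $n\times h$ matrix with independent uniform entries $\pm\alpha$ in the rows of $S$ and zeros elsewhere. The data set is $\bX=[\bR,\bXi]$, with a zero column appended if $p$ is odd.

\medskip\noindent\emph{Step 3: DP limits the information in $\bY$.}
Split each nonzero row of $\bXi$ into $\lceil h/b\rceil\le p/b$ segments of length at most $b$. Changing one segment produces a neighboring data set. If $c_*\le2^{-b-2}$, Lemma~\ref{lem:basic}(c) bounds the mutual information between a segment and $\bY$, given all other segments, by $9\e^2$. The segments are independent, so $I(\bXi;\bY)$ is at most the sum of these conditional informations. Since $\theta\e^2\le\phi$,
\begin{equation}\label{eq:info}
I(\bXi;\bY)\le9\e^2|S|p/b\le576fp/b.
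\end{equation}

\medskip\noindent\emph{Step 4: an invariant statistic.}
For an $n\times p$ matrix $\bZ$, let $\bZ'$ and $\bZ''$ be its first and second groups of $h$ columns. Define the $n\times h$ matrix $\Psi(\bZ)$ by
\[
\Psi(\bZ)_a=\bJ_a(\bZ_a')^T\bZ_a''.
\]
Then $\Psi(\bB\bZ)=\Psi(\bZ)$ for all $\bB\in G_*$. For $\bZ=\bX+\bC$, equation \eqref{eq:Ja} gives
\begin{equation}\label{eq:split}
\Psi(\bZ)=\bP\bXi+\bE+\Psi(\bC),\qquad \bE_a=(\bP\bC'')_a+\bJ_a(\bC_a')^T\bXi_a.
\end{equation}

Let $e_1,\dots,e_{m_a}$ be the standard basis of $\R^{m_a}$. For $y\in\R^{d_a}$, condition \eqref{eq:cov} implies
\[
E\|(\bC_a')^Ty\|^2=\sum_{l\le m_a}E\|(\bC')^T(y\otimes e_l)\|^2\le3q_a\sigma^2\|y\|^2.
\]
Also $E\|\bXi_a\|^2\le d_aq_a$ and $E\|\bP\bC''\|^2\le\sigma^2fp$. Since $\bXi$ and $\bC$ are independent, \eqref{eq:trace} and \eqref{eq:Ja} show that $\|\bE\|^2$ and $\sum_a\lambda_a\|\bC_a'\|^2$ both have expectation at most $C\sigma^2fp$. By Markov's inequality, with probability at least $1/2$,
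\begin{equation}\label{eq:good}
\|\bE\|^2\le C\sigma^2fp,\qquad \sum_a\lambda_a\|\bC_a'\|^2\le C\sigma^2fp,\qquad \|\bC\|^2\le C\sigma^2np.
\end{equation}

\medskip\noindent\emph{Step 5: a short list of estimates.}
The term $\Psi(\bC)$ can be large, for instance when the noise sits in a few rows. We show that its possible values have a small net. Let $\mathcal Q$ be the set of all values of $\Psi$ on matrices satisfying the last two bounds in \eqref{eq:good}. Let $g=(g_a)$ be standard Gaussian on $\bigoplus_aF_a\otimes\R^{q_a}$, a space that contains $\mathcal Q$. For any such matrix $\bC$, by \eqref{eq:Ja} and the Cauchy--Schwarz inequality,
\[
\langle g,\Psi(\bC)\rangle\le\sum_a\|g_a\|_\op\|\b J_a\|_\op\|\bC_a'\|\,\|\bC_a''\|
\le C\sigma^2p\sqrt{fn}\,\max_a\frac{\|g_a\|_\op}{\sqrt{q_a}}.
\]
There are at most $n$ summands, $t_a\le q_a$, and $q_a\ge h\ge\ln n$. So the last maximum has expectation at most $C$, by (F1). By (F2), $\mathcal Q$ has a $\beta$-net $\mathcal N$ with
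\[
\ln|\mathcal N|\le\gamma fp,\qquad \beta^2=C\sigma^4np/\gamma.
\]

Next, by Lemma~\ref{lem:structure}(ii), there are $\bT\in\mathcal T$ and $\bB\in G_*$ such that $\bT^T\bY=\bB(\bZ+\bN)$ with $\|\bN\|\le\gamma\|\bZ\|/n^2$. We have $\|\bJ_a\|_\op^2\le2/h$, and $\|\bZ\|^2\le Cnp$ on the event \eqref{eq:good}. Therefore
\[
\|\Psi(\bT^T\bY)-\Psi(\bZ)\|^2\le\frac2h\Big(\frac{3\gamma\|\bZ\|^2}{n^2}\Big)^2\le\frac{C\gamma^2p}{n^2}.
\]

Consider the list
\[
\mathcal L(\bY)=\big\{\bJ[\Psi(\bT^T\bY)-\bQ]:\ \bT\in\mathcal T,\ \bQ\in\mathcal N\big\}.
\]
It depends only on $\bY$ and has at most $e^{2\gamma fp}$ members. By \eqref{eq:J} and \eqref{eq:split}, on the event \eqref{eq:good} one member $\bV$ satisfies
\begin{equation}\label{eq:close}
\|\bV-\bPi\bXi\|^2\le\frac C\theta\Big(\sigma^2fp+\frac{\sigma^4np}{\gamma}+\frac{\gamma^2p}{n^2}\Big)
\le C\Big(c_0+\frac{c_0^2}{\gamma}+\gamma^2\Big)fp.
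\end{equation}
The second inequality uses \eqref{eq:assume} and $\theta\ge1/n$.

\medskip\noindent\emph{Step 6: the contradiction.}
The map $\bXi\mapsto\bPi\bXi$ is an orthogonal projection of rank $rh\ge c_1fp/48$. By (F3), every fixed $\bV$ satisfies
\[
P\big[\|\bV-\bPi\bXi\|^2<\alpha^2rh/4\big]\le2e^{-c_2fp}.
\]
Choose $b$ so that $576/b<c_2/8$. Then choose $\gamma\le\min(c_2,1)/4$ and $c_0$ so small that the right side of \eqref{eq:close} is less than $\alpha^2c_1fp/192\le\alpha^2rh/4$.

Let $\mathcal S$ be the event that some $\bV\in\mathcal L(\bY)$ has $\|\bV-\bPi\bXi\|^2<\alpha^2rh/4$. Under the joint distribution of $(\bXi,\bY)$, it has probability at least $1/2$. Under the product of the marginals, it has probability at most $2e^{2\gamma fp-c_2fp}\le2e^{-c_2fp/2}$. The data processing inequality for relative entropy gives
\[
I(\bXi;\bY)\ge c_2fp/4-2\ln2\ge c_2fp/8,
\]
provided $C_3$ is large. This contradicts \eqref{eq:info}.
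\end{proof}

\subsection{Proof of Theorem~\ref{thm:group}(b)}

\begin{proof}
Use the same decomposition, with $\phi=f/n\le4\rho$. If $\phi$ exceeds a small absolute constant, the Gaussian mechanism of setting (A) suffices, because masking is post-processing. So assume that $\phi$ is small, and let $K=\lfloor\phi^{-1/8}\rfloor\le n$.

Call the $a$-th summand \emph{weak} if $\min(1,m_ap/d_a)>2K\phi$, and \emph{strong} otherwise. The summand $a=0$, if present, is weak. By the definition of $f$, the weak summands have total dimension at most $n/(2K)\le\lfloor n/K\rfloor$.

On a strong summand, $K_a$ contains $SO(d)$ acting on $\R^d\otimes\R^m$, where $d=d_a/j$ and $m=jm_a$ for some $j\in\{1,2,4\}$. After conjugating $G$, we may assume that the standard basis is adapted to all these decompositions. The rows of a data set that belong to a strong summand then form a $d\times q$ matrix, with
\[
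q=mp,\qquad q/d\le32K\phi<1.
\]
Since $q<d$, a uniform $SO(d)$ mask reveals only the Gram matrix of this matrix. A uniform mask from $G$ is a post-processing of independent masks of this kind. So it is enough to show that the Gram matrices of the strong summands, together with the noisy rows of the weak summands, are jointly private.

We choose $\bU$ so that each weak coordinate is spread over $K$ individuals. Up to a permutation of its rows, let $\bU$ be block diagonal with orthogonal blocks of size at most $K$. Assign each weak coordinate to its own block of size $K$, and give its row the entries $K^{-1/2}$ in that block. The release is $\bU^T\bA(\bU\bX+\bU\bC)$ with $\bA$ uniform on $G$, and $\bU\bC$ again has i.i.d.\ Gaussian entries.

The entries of $\bU\bX$ are bounded by $\sqrt K$. Passing to a neighbor of $\bX$ changes at most $K$ rows of $\bU\bX$, each by norm at most one. At most one of these rows is weak, and it changes by norm at most $K^{-1/2}$. We make these changes one at a time.

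The change in the weak row gives $(\e/2,\delta/6)$-close outputs if $\sigma^2\ge CL/(K\e^2)$.

For a strong row, divide the data by $\sqrt K$. Apply Lemma~\ref{lem:gram} with $k=d$ and privacy parameters $(\e/(2K),\delta/(6K))$. Put $L'=\ln(6K/\delta)$. Then $L'\le3p\le3q$, so $d\ge C_1(q+L')$ when $\phi$ is small. Also $L'\le CKL$, so the variance condition holds if
\[
\sigma^2\ge CK^3\sqrt{\phi L}/\e.
\]

Both requirements are met when $\sigma^2\ge C\phi^{1/8}L/\e^2$. By Lemma~\ref{lem:basic}(b), the outputs on the two neighbors are $(\e,\delta)$-close.
\end{proof}

\appendix
\section{Proofs of technical results}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{proof}
For (a), split $\mathcal S$ according to whether the density ratio exceeds $e^\e$. Part (b) follows by induction, using $\sum_{j<K}e^{j\e}\le e^{K\e}/\e$ for the second bound.

For (c), let $\bar P$ be the distribution of $\bY$, and let $r\le2^b$ be the density of one conditional distribution with respect to $\bar P$. These two distributions are $(\e,\delta)$-close. So the truncation $\tilde r$ of $r$ to $[e^{-\e},e^\e]$ satisfies $\int|r-\tilde r|\,d\bar P\le2\delta$. Hence
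\[
\int r\ln r\,d\bar P\le\int(r-1)^2d\bar P\le2(e^\e-1)^2+2\int(r-\tilde r)^2d\bar P\le8\e^2+2^{b+2}\delta.
\]
Averaging over $\xi$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gram}}

\begin{proof}
Divide all matrices by $s$, and write the two differing rows as column vectors $x$ and $x'$. Then $\|x\|,\|x'\|\le\sqrt q/s$ and $\|x-x'\|\le1/s$. Put
\[
\beta=\frac{\sqrt q}{s^2}\le\frac{\e}{C_1}\sqrt{\frac kL}.
\]
Select $k-1$ noisy rows other than the row that changes. As in \cite{DWMC}, rotate them so that $\nu=k-1-q$ of them contain no data. This changes neither the Gram matrix nor the noise distribution. Condition on all rows except these $\nu$ rows and the row that changes. It remains to compare the distributions of $\bW+zz^T$ under $x$ and $x'$. Here $\bW$ is standard Wishart with $\nu$ degrees of freedom, and $z$ is the changing row together with its noise, if any. By Lemma~\ref{lem:basic}(a) and symmetry, it suffices to show that the log density ratio $\ell$ exceeds $\e$ with probability at most $\delta$ under $x$.

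\medskip\noindent\emph{Case 1: the row has no noise.}
We follow the density calculation for the Wishart mechanism \cite{Sheffet}. The matrix $\bH=x'x'^T-xx^T$ has nuclear norm at most $2\beta$. When $\bW-\bH$ is positive definite,
\[
\ell=-\frac{\nu-q-1}{2}\ln\det(\bI-\bW^{-1}\bH)-\frac12\tr\bH.
\]
Take a subspace of dimension $j=\min(q,2)$ containing $x$ and $x'$. The compression of $\bW^{-1}$ to it is $\bV^{-1}$, where $\bV$ is a $j\times j$ standard Wishart matrix with $\nu-q+j$ degrees of freedom \cite{Muirhead}. By (F1), with probability at least $1-\delta$,
\[
\|(\nu-q-1)\bV^{-1}-\bI\|_\op\le C\sqrt{L/k}.
\]
On this event the eigenvalues of $\bW^{-1/2}\bH\bW^{-1/2}$ have absolute sum at most $C\beta/k\le1/2$. So $\bW-\bH$ is positive definite. Expanding the logarithm gives
\[
|\ell|\le C\beta\sqrt{L/k}+C\beta^2/k\le\e
\]
for large $C_1$.

\medskip\noindent\emph{Case 2: the row is noisy.}
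Put $N=\nu+1\ge k/2$. Now $\bW+zz^T$ has the distribution of $\bM^T\bM$, where $\bM=ux^T+\bN$, the matrix $\bN$ is $N\times q$ standard Gaussian, and $u$ is uniform on the unit sphere of $\R^N$. We bound the log density ratio for $\bM$ itself, which is enough by post-processing. With $\psi(y)=\ln Ee^{u^Ty}$, it equals
\[
\ell(\bM)=\psi(\bM x)-\psi(\bM x')+\tfrac12(\|x'\|^2-\|x\|^2).
\]
The product formula for Bessel functions \cite{Watson} gives $\psi(y)=\sum_i\ln(1+\|y\|^2/z_i^2)$, with real $z_i$ satisfying $\sum_i2/z_i^2=1/N$. The Hessian of the $i$-th term has operator norm at most $2/z_i^2$. Hence $\nabla\psi$ is $(1/N)$-Lipschitz, and it vanishes at zero. If $\bP$ projects onto the span of $x$ and $x'$, then
\[
\|\nabla\ell(\bM)\|=\|\nabla\psi(\bM x)x^T-\nabla\psi(\bM x')x'^T\|\le\frac{2\beta}{N}\|\bM\bP\|.
\]

By rotation invariance we may fix $u$ when studying the distribution of $\ell$. The Maurey--Pisier inequality \cite{Pisier} for a smooth function of a standard Gaussian vector states that
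\[
Ee^{t(\ell-E\ell)}\le E\exp\big(\pi^2t^2\|\nabla\ell\|^2/8\big).
\]
Here $\|\bM\bP\|^2\le2\|x\|^2+2\|\bN\bP\|^2$. Moreover $\|x\|^2\le\beta\sqrt q\le k$, and $\|\bN\bP\|^2$ is chi-square with at most $2N$ degrees of freedom. Therefore
\[
Ee^{t(\ell-E\ell)}\le\exp(Ct^2\beta^2/k)\qquad\text{when }|t|\beta\le ck.
\]
Taking $t=-1$ and using $Ee^{-\ell}=1$ gives $E\ell\le C\beta^2/k\le\e/2$. The value $t=4L/\e$ is also admissible, and it gives
\[
P[\ell>\e]\le\exp(-2L+16CL/C_1^2)\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:structure}}

We use the following published facts.
\begin{enumerate}
\item[(G1)] A compact simple Lie algebra of rank $r$ has dimension at most $4r^2$. Its nontrivial complex irreducible representations have dimension at least $r+1$. If $r\ge10$, the algebra is classical and has at most two outer automorphism classes. In that case its only nontrivial irreducible representations of dimension below $r^2/2$ are the defining representation and its dual \cite{FH}.
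\item[(G2)] Every element of a compact connected semisimple group is conjugate to $\exp\xi$, with $\xi$ in a Cartan subalgebra and all roots bounded by $2\pi$ in absolute value at $\xi$ \cite{BtD}.
\item[(G3)] Every compact Lie group has a finite subgroup that meets each connected component \cite{BS,HM}.
\item[(G4)] For $M\ge71$, every finite subgroup of $GL_M(\mathbb C)$ has an abelian normal subgroup of index at most $(M+1)!$ \cite{Collins}. Consequently the bound $(M+72)!$ holds for all $M$.
\end{enumerate}

\begin{proof}
Write the Lie algebra of $G$ as the sum of its center $\mathfrak z$ and simple ideals $\mathfrak k_i$. Let $r_i$ be the rank of $\mathfrak k_i$. Let $V_i$ be the orthogonal complement of the vectors that $\mathfrak k_i$ annihilates, and let $n_i=\dim V_i$. Put $\kappa=C_\gamma'\ln n/p$, where $C_\gamma'$ is large, and take $C_\gamma=10C_\gamma'$, so that $\kappa\le1/10$. Call $\mathfrak k_i$ \emph{large} if $n_i\le\kappa r_i^2$. Let $\mathfrak s$ be the sum of the remaining simple ideals.

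\medskip\noindent\emph{Step 1: the large factors.}
A large ideal has $r_i>10$, because $n_i>r_i$. By (G1), it acts on $V_i$ as copies of the defining real representation of a special orthogonal, special unitary or compact symplectic group.

The projections onto the spaces $V_i$ commute. If $i\ne j$ and $V_i\cap V_j\ne\{0\}$, then the complexification of this intersection contains a tensor product of nontrivial representations of $\mathfrak k_i$ and $\mathfrak k_j$. This gives $n_i,n_j\ge r_ir_j$, so the ideal of smaller rank is not large. Thus the spaces of the large ideals are mutually orthogonal.

Take these spaces as the summands $a\ge1$, and take their orthogonal complement $V_0$ as the summand $a=0$. Let $G_*$ be the connected subgroup belonging to the large ideals. This proves (i). For $a\ge1$ we have $d_am_a\le\kappa d_a^2$, so $m_a\le d_a$. Hence
\begin{equation}\label{eq:mult}
\sum_{a\ge0}m_a\le m_0+\sum_{a\ge1}m_a^2\le f.
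\end{equation}

\medskip\noindent\emph{Step 2: the dimension of $\mathfrak s$.}
For $a\ge1$, the ideals of $\mathfrak s$ that act nontrivially on the $a$-th summand embed jointly in the commutant of $K_a$ on that summand. This commutant has real dimension at most $4m_a^2$. By \eqref{eq:mult}, all such ideals have total dimension at most $4f$.

The other ideals of $\mathfrak s$ act only on $V_0$. Decompose $V_0\otimes\mathbb C$ into irreducible representations $W$ of their sum. For each such ideal,
\[
r_i^2=\sum_Wr_i^2\,\frac{\dim W}{n_i}\le\sum_W\min\Big(r_i^2,\frac{\dim W}{\kappa}\Big),
\]
where the sums run over the $W$ on which it acts nontrivially. For a fixed $W$, list the ranks of the ideals acting on it as $r_1\ge r_2\ge\cdots$. Since $W$ is a tensor product,
\[
\sum_{j\ge2}r_j^2\le r_1\sum_{j\ge2}r_j\le\prod_j(r_j+1)\le\dim W.
\]
So each $W$ contributes at most $(1+1/\kappa)\dim W$ to $\sum_ir_i^2$. By (G1), these ideals have total dimension at most $8m_0/\kappa$. Altogether,
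\begin{equation}\label{eq:dims}
\dim\mathfrak s\le12f/\kappa.
\end{equation}

\medskip\noindent\emph{Step 3: the set $\mathcal T$.}
Conjugation by $G$ permutes the large ideals, and there are at most $f\le n$ of them. Let $H$ be the centralizer of $G_*$ in $G$. The elements of $G$ that act on $G_*$ by inner automorphisms form the subgroup $HG_*$. By (G1), its index in $G$ is at most $2^ff!\le(2n)^f$.

As a representation of $G_*$, the space $\mathbb C^n$ has $M\le\min(n,2f)$ irreducible summands, by \eqref{eq:mult}. Acting on the multiplicity spaces embeds $H$ in the unitary group $U(M)$, and this embedding preserves operator-norm distances. By (G3) and (G4),
\[
H=\mathcal R\cdot\Gamma\cdot\exp(\mathfrak z)\cdot\exp(\mathfrak s),
\]
where $\mathcal R$ is a set of at most $(M+72)!$ elements and $\Gamma$ is an abelian subgroup. Each of $\Gamma$ and $\exp(\mathfrak z)$ can be simultaneously diagonalized in $U(M)$. So each has an $\eta$-net of size at most $(C/\eta)^M$, and $\dim\mathfrak z\le M$.

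In an irreducible representation of $\mathfrak s$, the weights sum to zero and are connected by steps that are roots. There are at most $n$ of them. By (G2), every element of $\exp(\mathfrak s)$ is therefore $\exp\xi$ with $\xi\in\mathfrak s$ and $\|\xi\|_\op\le2\pi n$. The exponential map is $1$-Lipschitz on skew-symmetric matrices. A volume argument then gives an $\eta$-net of $\exp(\mathfrak s)$ of size at most $(Cn/\eta)^{\dim\mathfrak s}$.

Take $\eta=\gamma/(3n^2)$. Let $\mathcal T$ consist of all products of a coset representative of $HG_*$, an element of $\mathcal R$, and one element from each of the three nets. This set has the approximation property in (ii). By \eqref{eq:dims},
\[
\ln|\mathcal T|\le\frac{Cf}{\kappa}\ln\frac n\gamma\le\gamma fp,\qquad
\dim G-\dim G_*\le2f+\frac{12f}{\kappa}\le\gamma fp,
\]
when $C_\gamma'$ is large enough. This proves (ii).

\medskip\noindent\emph{Step 4: the preserved dimension.}
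For $\mathcal O_d$ or $SO(d)$ acting on $d\times q$ matrices, the orbit space has dimension $q(q+1)/2$ if $q\le d$, and $dq-d(d-1)/2$ otherwise. In both cases this lies between $q\min(d,q)/2$ and $q\min(d,q)$. The group $K_a$ is contained in $\mathcal O_{d_a}$. It contains $SO(d_a/j)$ acting on $j$ copies of its defining representation, for some $j\in\{1,2,4\}$. Summing over $a$ gives
\[
fp/2\le D(G_*)\le16fp.
\]
Finally, $D(G_*)-(\dim G-\dim G_*)\le D(G)\le D(G_*)$, which proves (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:group}}\label{app:cor}

\begin{proof}
Conjugation does not change $\rho$, and $L\le p$ for large $n$. So part (a) follows from the two parts of Theorem~\ref{thm:group}. Part (b) is \eqref{eq:main} with $\rho=1$.

For part (c), the rank bound gives $d_a\le4k$ in Lemma~\ref{lem:structure}. Hence $f\ge np/(4k)$ and $\rho\ge p/(16k)$. Since $p/k\le\e^2$, the bound \eqref{eq:main} gives $\sigma^2\ge cp/(k\e)$.

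For the upper bound, split the individuals into blocks of sizes between $k$ and $2k-1$, and mask the blocks uniformly and independently. The simple factors of this group have rank at most $k$. A change in one row affects only one block, so Theorem~\ref{thm:haar}(a) applied to each block gives the claim.
\end{proof}

\end{document}
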